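\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\mcesmp}{\textsf{MCES-MP}}
\newcommand{\mcesfmp}{\textsf{MCES-FMP}}

\title{A Square-Root Law for PALO Learning\\ in Fixed-Horizon Multiagent POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of episodes that a team needs to learn a probably approximately locally optimal (PALO) policy in an unknown multiagent POMDP. Let there be $K$ joint actions, horizon $T$, and returns in $[0,1]$. We give a learner that finds a policy whose expected return no single change improves by more than $\eps$, using $\min\{K/\eps,K^{(T+1)/2}\}\,T^2/\eps^2$ episodes up to logarithmic factors. The bound does not depend on the number of observations or states. Our main result is a lower bound that comes close to it. For fixed $T\ge2$ and $\eta>0$, large $K$, and $\eps$ below a constant, every learner needs $\Omega(K^{-\eta}\min\{K/\eps,K^{T/2}\}/\eps^2)$ episodes on some model with $O(\sqrt K)$ joint observations. For $Z$ agents with binary actions and observations, the sample bound of Ceren, Doshi and He for joint policies grows as $2^{ZT}$. At high accuracy, the best possible coefficient of $Z$ in the exponent lies between $T/2$ and $(T+1)/2$.
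\end{abstract}

\section{Introduction}

We study how much experience a cooperating team needs in order to find a policy that no single change can noticeably improve. As an example, take $Z$ robots, each with two actions and a one-bit sensor, that act for $T$ steps and pool what they sense. Their policy is a table with about $2^{Z(T-1)}$ rows, one for each history of joint observations. Each row holds one of $2^Z$ joint actions. The dynamics are unknown, so the team can evaluate a policy only by running episodes.

Ceren, Doshi and He~\cite{cdh} hill-climb on this table one row at a time. Their templates, \mcesmp{} and \mcesfmp{}, allot on the order of $\eps^{-2}$ samples to every neighbor of the current policy. In the example, the number of neighbors is of order $2^{ZT}$ for the first template and $2^{Z(T-1)}$ per agent for the second. They identify this growth as a basic limit on the scalability of their method. We ask how far any method could reduce it while still ending at a local optimum.

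The answer is that the exponent can be roughly halved, and no more. This paper makes two contributions, which we state for $K$ joint actions, $M$ joint observations, returns in $[0,1]$, a fixed horizon $T\ge2$ and constant confidence.

First, we give a learner that uses
\[
O\Big(\min\{K/\eps,\;K^{(T+1)/2}\}\;\eps^{-2}\ln(K/\eps)\Big)
\]
episodes in total, for every $M$ (Proposition~\ref{prop:upper}). It starts the climb at the maximizer of a randomly perturbed value estimate.

Second, we prove that for every fixed $\eta>0$, every learner needs
\[
\Omega\Big(K^{-\eta}\min\{K/\eps,\;K^{T/2}\}\;\eps^{-2}\Big)
\]
episodes in the worst case (Proposition~\ref{prop:lower}). This requires that $K$ be large, that $\eps$ be below a constant, and that $M$ be at least a constant times $\sqrt K$. The learner need not hill-climb, and the bound applies to the final guarantee of either template.

When $\eps\ge K^{1-T/2}$, both bounds equal $K/\eps^3$ up to $K^\eta$ and a logarithm. For smaller $\eps$ they differ by at most a further factor $\sqrt K$. The need for many observations is real. If $M\le K^{\nu}$ for a fixed $\nu<1/2$ and the horizon is long enough, a learner can beat the lower bound (Proposition~\ref{prop:few}).

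\section{Background on PALO Learning}

A multiagent POMDP (MPOMDP) has a finite set of hidden states, a set $A=A_1\times\dots\times A_Z$ of joint actions, and a set $\Omega=\Omega_1\times\dots\times\Omega_Z$ of joint observations. Write $K=|A|\ge2$ and $M=|\Omega|$. An episode produces a trajectory $\tau=(a^0,o^1,a^1,\dots,o^{T-1},a^{T-1})$ and a return $Y$, the possibly discounted sum of rewards. We scale returns to lie in $[0,1]$.

A \emph{history} is a sequence of fewer than $T$ joint observations. A \emph{policy} $\pi$ maps histories to joint actions, and its value is $V(\pi)=\E_\pi Y$. The \emph{neighbor} $\pi\gets(h,a)$ plays $a$ at the history $h$ and agrees with $\pi$ elsewhere. Its \emph{gain} is $V(\pi\gets(h,a))-V(\pi)$. A policy is \emph{$\eps$-locally optimal} if no neighbor has gain greater than $\eps$.

A \emph{learner} knows $A$, $\Omega$ and $T$. It runs episodes, choosing actions in any adaptive and randomized way, and then outputs a policy. It is \emph{$(\eps,\delta)$-PALO} if, in every MPOMDP with these parameters, its output is $\eps$-locally optimal with probability at least $1-\delta$. We count the maximum number of episodes that it runs. The number of hidden states is unrestricted.

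\section{Related Work}

PALO hill-climbing is due to Greiner~\cite{greiner}. Perkins~\cite{perkins} combined it with Monte Carlo exploring starts (MCES) for POMDPs, and Ceren et al.~\cite{cdh} extended the combination to teams. These papers give sufficient sample sizes for comparing neighbors. At a fixed horizon, one complete stage of \mcesmp{} takes on the order of $KM^{T-1}/\eps^2$ episodes, apart from logarithms.

Global optimality is better understood. Kearns, Mansour and Ng~\cite{kmn} evaluate a whole policy class from random trajectories, at a cost that grows with the complexity of the class. We use their estimator. Krishnamurthy, Agarwal and Langford~\cite{kal} show that $\Omega(K^T/\eps^2)$ episodes are necessary. Polynomial bounds are possible when observations are informative about the state~\cite{liu}, which we do not assume.

With exact evaluations, square-root bounds for local search go back to Aldous~\cite{aldous}, who also introduced the plan of sampling first and climbing afterwards. Aaronson~\cite{aaronson} and Zhang~\cite{zhang} sharpened the lower bounds, and recent work treats limited adaptivity~\cite{bpp}. Such bounds cannot simply be multiplied by $\eps^{-2}$ to account for noise. A long climb creates large differences in value, and large differences are cheap to detect. Proposition~\ref{prop:few} makes this precise.

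With noisy evaluations, best-arm identification gives a lower bound of $\Omega(K/\eps^2)$~\cite{mt}. For the related problem of pure equilibria in Markov potential games, Song, Mei and Bai~\cite{smb} give an upper bound of order $\eps^{-3}$ and a lower bound of order $\eps^{-2}$. We know of no earlier lower bound for locally optimal POMDP policies in which the coefficient of $\eps^{-2}$ is exponential in the horizon.

We borrow three further ideas. The upper bound uses exponential perturbations as in Kalai and Vempala~\cite{kv}, within a stability argument~\cite{be}. The lower bound uses the even and odd vectors of Naor and Shamir's visual secret sharing~\cite{ns}. It also uses a version of Shaltiel's XOR lemma for fair decision trees~\cite{shaltiel}. We prove each in the form we need.

\section{Heterogeneous Teams}

In the setting of~\cite{cdh}, agent $i$ receives a local term $R_i(s,a_i)$ and a global term $R_G(s,a)$. \mcesmp{} combines these into one team return and seeks an $\eps$-local optimum as defined above. \mcesfmp{} keeps a value $V_i$ for each agent. It seeks a policy at which no neighbor raises some $V_i$ by more than $\eps$ without lowering another.

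It suffices to study a single return. Suppose that each agent's return lies in $[0,1]$. An $(\eps/Z)$-local optimum of the average return then meets the \mcesfmp{} criterion, so our upper bounds carry over with $\eps/Z$ in place of $\eps$. In our lower bound all local terms are zero, so the two criteria coincide.

\section{MCES with a Perturbed Start}

\subsection{Testing All Neighbors Together}

Neighbors that change histories of the same length can share their episodes.

\begin{lemma}\label{lem:test}
For any policy $\pi$ and $\delta'\le1/2$, $O(TK\eps^{-2}\ln(TK/\delta'))$ episodes suffice to estimate the gains of all its neighbors within $\eps/4$, with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Let $\pi^{t,a}$ play $a$ at every history of length $t$ and follow $\pi$ elsewhere. Let $\one_h$ indicate that the history $h$ occurs. If $h$ has length $t$, the gain of $\pi\gets(h,a)$ is
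\[
\E_{\pi^{t,a}}[Y\one_h]-\E_\pi[Y\one_h].
\]
Run $k$ episodes of $\pi$ and of each $\pi^{t,a}$, and use empirical means.

Fix one of these policies and a length $t$. Let $D$ be the largest error in the mean of $Y\one_h$ over histories of that length. These histories are disjoint events, so $\E D^2\le\sum_h\E[Y^2\one_h]/k\le1/k$. Replacing one episode changes $D$ by at most $1/k$. McDiarmid's inequality gives $\Pr[D>k^{-1/2}+y]\le e^{-2ky^2}$. A union bound over at most $2TK$ pairs of a policy and a length makes all errors at most $\eps/8$ with $k=O(\eps^{-2}\ln(TK/\delta'))$.
\end{proof}

\subsection{Choosing the Initial Policy}

A climb that starts near the maximum of $V$ is short, but the number of policies over which to maximize grows with $M$. We maximize a perturbed objective instead.

For each history $h$ and action $a$, draw an independent exponential variable $g(h,a)$ with mean $\lambda$. Put
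\[
G(\pi)=\sum_h g(h,\pi(h)),\qquad U=V+G.
\]
Run $n$ episodes with independent uniformly random actions, obtaining $(\tau_i,Y_i)$ for $i\le n$. Write $\tau\sim\pi$ if all actions in $\tau$ agree with $\pi$. For $k\le n$ define
\[
S_k(\pi)=\frac{K^T}{n}\sum_{i\le k}Y_i\one[\tau_i\sim\pi].
\]
Then $\E S_n(\pi)=V(\pi)$. Let $\pi_k$ be the maximizer of $S_k+G$, which is almost surely unique. We call $\pi_n$ the \emph{perturbed start}.

\begin{lemma}\label{lem:start}
If $\kappa=TK^T/(n\lambda)\le1$, then $\E[\max U-U(\pi_n)]\le4\kappa$.
\end{lemma}

\begin{proof}
Fix the episodes and put $y=K^T/n$. Obtain $g'$ from $g$ by adding $y$ at the $T$ pairs $(h,a)$ that occur in $\tau_n$. This adds $Ty$ to every policy consistent with $\tau_n$, and at most $(T-1)y$ to every other policy. The $n$th episode adds at most $y$ to the former and nothing to the latter. Hence, if $\tau_n\sim\pi_n$ under $g$, then $\tau_n\sim\pi_{n-1}$ under $g'$. The density of $g'$ is at most $e^{Ty/\lambda}=e^\kappa$ times that of $g$, so
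\begin{equation}\label{eq:stable}
\Pr\nolimits_g[\tau_n\sim\pi_n]\le e^\kappa\Pr\nolimits_g[\tau_n\sim\pi_{n-1}].
\end{equation}
If $\tau_n\sim\pi_{n-1}$ or $\tau_n\not\sim\pi_n$, then $\pi_n=\pi_{n-1}$. Thus~\eqref{eq:stable} also gives $\Pr[\pi_n\ne\pi_{n-1}]\le e^\kappa-1$.

Now average over the episodes. They are exchangeable, and $\pi_{n-1}$ is independent of the last one. Therefore
\[
\E S_n(\pi_n)=\E\big[K^TY_n\one[\tau_n\sim\pi_n]\big]\le e^\kappa\,\E V(\pi_{n-1})\le\E V(\pi_n)+2(e^\kappa-1).
\]
The maximizer $\pi^*$ of $U$ is independent of the episodes, so
\[
\E\max U=\E[S_n(\pi^*)+G(\pi^*)]\le\E[S_n(\pi_n)+G(\pi_n)]\le\E U(\pi_n)+2(e^\kappa-1).
\]
Finally, $e^\kappa-1\le2\kappa$.
\end{proof}

Algorithm~\ref{alg} combines the two lemmas, with the parameters
\[
L=\min\big\{\lceil2/\eps\rceil,\lceil K^{(T-1)/2}\rceil\big\},\quad
J=\lceil\log_2(2/\delta)\rceil,\quad
\lambda=\frac{\eps}{4\ln(8K^{T+1}/\eps)},\quad
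n=\Big\lceil\frac{64TK^T}{\lambda\eps L}\Big\rceil.
\]

\begin{algorithm}[ht]
\caption{MCES with a perturbed start}\label{alg}
\begin{algorithmic}[1]
\FOR{$J$ independent attempts}
\STATE Let $\pi$ be any policy if $L=\lceil2/\eps\rceil$, and a fresh perturbed start otherwise
\FOR{$L$ stages}
\STATE Estimate the gains of all neighbors of $\pi$ by Lemma~\ref{lem:test}, with $\delta'=\delta/(2JL)$
\STATE If no estimate exceeds $3\eps/4$, output $\pi$ and stop
\STATE Replace $\pi$ by a neighbor whose estimate exceeds $3\eps/4$
\ENDFOR
\ENDFOR
\STATE Output $\pi$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:upper}
For all $K,T\ge2$, all $M$ and all $\eps,\delta\in(0,1/2)$, Algorithm~\ref{alg} is $(\eps,\delta)$-PALO. It runs
\[
O\Big(\min\{K/\eps,\;K^{(T+1)/2}\}\,\frac{T^2}{\eps^2}\,\ln\frac{K}{\eps\delta}\,\ln\frac2\delta\Big)
\]
episodes, where the implied constant is absolute.
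\end{prop}

\begin{proof}
With probability at least $1-\delta/2$, all estimates are within $\eps/4$. In that case every move gains more than $\eps/2$, and any policy output on line 5 is $\eps$-locally optimal. If $L=\lceil2/\eps\rceil$, there are fewer than $L$ moves, so the first attempt stops.

Otherwise $L<2/\eps$ and $\kappa\le\eps L/64<1$. Call a history \emph{relevant} if some policy reaches it with probability greater than $\eps/2$. A move that gains more than $\eps/2$ changes a relevant history. The probability of reaching a history depends only on the actions taken along it. For each sequence of $t$ actions, at most $2/\eps$ histories of length $t$ have probability greater than $\eps/2$. Hence at most $2K^T/\eps$ histories are relevant.

By the choice of $\lambda$, with probability at least $3/4$ we have $g(h,a)\le\eps/4$ for all relevant $h$ and all $a$. By Lemma~\ref{lem:start} and Markov's inequality, with probability at least $3/4$ the start is within $\eps L/4$ of $\max U$. When both events hold and the estimates are accurate, each move raises $U$ by more than $\eps/4$, so the attempt stops after fewer than $L$ moves. The probability that no attempt has both events is at most $2^{-J}\le\delta/2$.

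Whenever a perturbed start is used, $K^T/L\le KL$, so $n=O(T^2KL\eps^{-2}\ln(K/\eps))$. Adding the cost of $L$ stages and multiplying by $J$ gives the bound.
\end{proof}

When observations are few, an unperturbed start does better.

\begin{prop}\label{prop:few}
For fixed $T$ and all $\eps\in(0,1/2)$, there is an $(\eps,1/3)$-PALO learner that runs $O\big(K(KM)^{(T-1)/3}\eps^{-2}\ln(K/\eps)\big)$ episodes.
\end{prop}

\begin{proof}
Put $B=(KM)^{(T-1)/3}$. If $\eps B>1$, apply Proposition~\ref{prop:upper}. Otherwise start at the maximizer of $S_n$. There are at most $K^{TM^{T-1}}$ policies, and $K^TY\one[\tau\sim\pi]$ has range and variance at most $K^T$. By Bernstein's inequality and a union bound,
\[
n=O\big(K^TM^{T-1}\ln K/(\eps B)^2\big)=O(KB\eps^{-2}\ln K)
\]
episodes give $|S_n-V|\le\eps B$ for all policies with probability at least $5/6$. The start is then within $2\eps B$ of $\max V$, so at most $4B$ moves can each gain more than $\eps/2$. Climb as in Algorithm~\ref{alg} for $\lceil4B\rceil+1$ stages, with total error probability $1/6$.
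\end{proof}

For $M\le K^\nu$, the exponent of $K$ here is at most $1+(1+\nu)(T-1)/3$. This is less than $T/2$ when $\nu<1/2$ and $T$ is large.

\section{A Lower Bound for Every Learner}

\begin{prop}\label{prop:lower}
For every $T\ge2$ and $\eta>0$ there is a constant $C$ with the following property. If $K\ge C$, $M\ge C\sqrt K$ and $0<\eps\le1/C$, then every $(\eps,1/3)$-PALO learner needs at least
\[
\frac{\min\{K/\eps,\;K^{T/2}\}}{C\,K^\eta\,\eps^2}
\]
episodes. This holds even if all local rewards are zero and the only global reward is a binary one at the last step.
\end{prop}

The construction is recursive. Each level adds one time step and multiplies the cost by almost $b$, where $b$ can be of order $\sqrt K$. The first action either works on one of $O(b)$ smaller problems, called clues, or makes one of $O(b^2)$ guesses. A correct guess is identified by two clues. Every local optimum makes a correct guess, if one exists, and solves $b$ further problems attached to that guess.

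To force progress, solved clues must keep paying while the team works on other clues. These payments are large, so a learner might find them by a coarse search. We prevent this by spreading each payment over many histories and masking it with a parity.

We may assume $\eta\le1/4$. Throughout the section, put
\[
\rho=\eta/T,\qquad r=\lceil1/\rho\rceil,\qquad m=2^r,
\]
and let $b$ be an integer with $1\le b\le\sqrt{K/(3r)}$. Constants in $O(\cdot)$ depend only on $T$ and $\eta$.

\subsection{Forms and Probes}

Write a policy as $x=(a,(x_o)_{o\in\Omega})$, where $a$ is its first action and $x_o$ is its continuation after the observation $o$. A \emph{form} of depth $d$ is a real function $\phi$ of policies of horizon $d$, together with a rule for sampling it. A \emph{probe} of $\phi$ at $x$ with \emph{strength} $s$ returns a sign $\xi\in\{-1,1\}$ with mean $s\phi(x)$, and it \emph{costs} $s^2$. We use three kinds of forms.

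\begin{itemize}
\item The constant $1$, of any depth. A probe draws the sign directly.
\item A \emph{table}, of depth 2. This is a function $\phi(a,a')\in[0,4]$ of the first action and the action that follows a fixed observation $o_0$. A probe again draws the sign directly.
\item A \emph{composite} form of depth $d+1$. For each first action, it is written as a sum of at most four \emph{groups}. A group is a sum of some number $N$ of terms $\omega\,\phi'(x_o)$, where the $\phi'$ are forms of depth $d$ and the coefficient $\omega$ is common to the group. A probe selects each group with probability $1/4$, and returns a fair sign if it selects none. It then selects a uniform term of the group and probes $\phi'$ at $x_o$ with strength $4N\omega s$.
\end{itemize}

The composite rule gives the correct mean. The expected cost that it passes to any one term is
\begin{equation}\label{eq:pass}
\frac1{4N}(4N\omega s)^2=4N\omega^2s^2.
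\end{equation}
A probe is \emph{admissible} if it and all nested probes that it can trigger have strength at most $1/8$ in absolute value. All signs then have means in $[-1/2,1/2]$.

\subsection{Blocks, Puzzles and Bundles}

We define three objects at each level $\ell=0,\dots,T-2$.

\begin{itemize}
\item A \emph{block} with index $i\in[r]$ is a random pair of forms of depth $\ell+2$, a \emph{guide} $f^i$ and a \emph{score} $c^i$. Its law depends on one hidden \emph{bit}. Only the contents of the tables will be random or depend on the bit.
\item A \emph{puzzle} with \emph{key} $u\in\{0,1\}^r$ consists of $r$ independent blocks, where block $i$ has bit $u_i$. Put $f=\sum_if^i$ and $c=\sum_ic^i$. A policy \emph{solves} the puzzle if no neighbor raises $f$ by more than 1.
\item A \emph{bundle} of \emph{type} $\theta\in\{0,1\}$ is drawn in two steps. Choose $u$ uniformly among the vectors of parity $\theta$. Then, for each $w\in\{0,1\}^r$, draw an independent puzzle $(f_w,c_w)$ with key $u\oplus w$.
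\end{itemize}

The $m$ puzzles of a bundle are evaluated on $m$ separate policies $x_w$. The bundle's total guide $F$, \emph{deficit} $D$ and \emph{reading} $e$ are
\[
F=\sum_wf_w(x_w),\qquad D=m-1-\sum_wc_w(x_w),\qquad e=\sum_{w\text{ even}}c_w(x_w)-\Big(\frac m2-1\Big).
\]
Here ``even'' means of even parity.

\paragraph{Level 0.} Split $A$ into $r$ classes of size at least $\lfloor K/r\rfloor$. If its bit is 0, block $i$ has $f^i=c^i=0$. If its bit is 1, it draws $a_*$ uniformly from class $i$ and $a'_*$ uniformly from $A$, and its tables are
\[
c^i(a,a')=\one[a=a_*,\,a'=a'_*],\qquad f^i(a,a')=2\cdot\one[a=a_*]+2c^i(a,a').
\]

\paragraph{Level $\ell+1$.} Block $i$ has $2b$ \emph{clues} $j\in\{i\}\times\{1,2\}\times[b]$ and $b^2$ \emph{guesses} $z=(i,k_1,k_2)\in\{i\}\times[b]^2$. The guess $z$ points to the clues $z_1=(i,1,k_1)$ and $z_2=(i,2,k_2)$. Label every joint action by a clue or a guess of one of the $r$ blocks, using each label at least once. This is possible because $r(2b+b^2)\le K$.

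The block contains one level-$\ell$ bundle for each clue $j$. For each guess $z$ it also contains $b$ level-$\ell$ bundles $(z,p)$, $p\in[b]$, called the \emph{payloads} of $z$. If the block's bit is 0, all these bundles have type 0. If its bit is 1, a uniformly random guess $z$ is declared \emph{correct}. The bundles of $z_1$ and $z_2$ and the $b$ payloads of $z$ then have type 1, and the rest have type 0. Given their types, the bundles are independent.

Reserve a distinct observation for each pair $(j,w)$ and each pair $(p,w)$. This takes $(2r+1)bm=O(\sqrt K)$ observations. Puzzle $w$ of clue $j$ is evaluated on the continuation $x_{(j,w)}$. Puzzle $w$ of payload $(z,p)$ is evaluated on $x_{(p,w)}$, so different guesses reuse the same continuations.

Let $H_\ell$ be the largest possible value of $|f|$ for a level-$\ell$ puzzle, and put
\[
\alpha=8(2mH_\ell+1),\qquad\beta=4\big((b+1)mH_\ell+2\big).
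\]
If the first action of $x$ has label $v$, define
\begin{align*}
f^i(x)&=-\alpha\sum_{\substack{\text{clues }j\text{ of block }i\\ j\ne v}}D_j\;+\;
\begin{cases}
F_v&\text{if $v$ is a clue of block $i$},\\
\sum_pF_{v,p}+\beta\big(e_{v_1}+e_{v_2}-\tfrac32\big)&\text{if $v$ is a guess of block $i$},\\
0&\text{otherwise},
\end{cases}\\
c^i(x)&=\begin{cases}
\frac1b\sum_pe_{v,p}&\text{if $v$ is a guess of block $i$},\\
0&\text{otherwise}.
\end{cases}
\end{align*}

To obtain composite forms, expand these expressions into the guides and scores of level-$\ell$ blocks. Collect the constants into one group with a single term. The other groups are listed below. For any $v$, each form has at most four groups in all.

\begin{center}
\begin{tabular}{lllll}
\hline
Form & Present when & Terms & $N$ & $\omega$\\
\hline
$f^i$ & always & scores in the deficits & $O(b)$ & $\alpha$\\
$f^i$ & $v$ is a clue of block $i$ & guides in $F_v$ & $O(1)$ & $1$\\
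$f^i$ & $v$ is a guess of block $i$ & guides in the payloads of $v$ & $O(b)$ & $1$\\
$f^i$ & $v$ is a guess of block $i$ & scores in $e_{v_1}$ and $e_{v_2}$ & $O(1)$ & $\beta$\\
$c^i$ & $v$ is a guess of block $i$ & scores in the readings $e_{v,p}$ & $O(b)$ & $1/b$\\
\hline
\end{tabular}
\end{center}

By induction on the level, scores, deficits and readings are $O(1)$ in absolute value, and $H_\ell=O(b^\ell)$. Hence $\alpha=O(b^\ell)$ and $\beta=O(b^{\ell+1})$. A second induction, on the factors $4N\omega$, bounds the nested strengths. A probe of strength $s$ triggers strengths $O(|s|)$ from a level-$\ell$ score, and strengths $O(b^\ell|s|)$ from a level-$\ell$ guide.

\subsection{Local Optima Maximize the Score}

\begin{lemma}\label{lem:score}
In every realization of a puzzle with key $u$, every policy $x$ satisfies $c(x)\le\one[u\ne0]$. Equality holds if $x$ solves the puzzle.
\end{lemma}

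\begin{proof}
At level 0 the inequality and the case $u=0$ are immediate. Let $u\ne0$. If $a$ is not the action $a_*$ of a block with bit 1, then changing it to such an action gains at least 2. If $a=a_*$ and $a'\ne a'_*$, then changing $a'$ gains 2. So every solution has score 1.

Assume the lemma at level $\ell$. Exactly one puzzle in a bundle has key zero, and the parity of its index $w$ is the bundle's type $\theta$. The deficit is therefore the sum of the amounts by which the $m$ scores fall short of their bounds. Consequently
\begin{equation}\label{eq:bundle}
D\ge0,\qquad\theta-D\le e\le\theta,
\end{equation}
and $D=0$ if all $m$ puzzles are solved.

Consider a puzzle at level $\ell+1$ and a policy $x$ whose first action has label $v$. If $v$ is a clue, then $c(x)=0$. If $v$ is a guess, then $c(x)\le\one[v\text{ is correct}]$ by~\eqref{eq:bundle}. This proves the inequality.

When $v$ is a guess, $f$ depends on $x_{(p,w)}$ only through the guide of the corresponding payload puzzle, with coefficient 1. A solution $x$ therefore solves all payload puzzles of $v$, and has $c(x)=\one[v\text{ is correct}]$. This settles the case $u=0$. For $u\ne0$, it remains to show that every solution starts with a correct guess.

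Let $\Sigma=\alpha\sum_jD_j$, with the sum over the clues of all blocks. It does not depend on the first action.

Suppose that $v$ is an incorrect guess. One of its clues has type 0, so $e_{v_1}+e_{v_2}\le1$ and $f(x)\le-\Sigma+bmH_\ell-\beta/2$. Changing the first action to a clue gives at least $-\Sigma-mH_\ell$. The gain exceeds 1, so $x$ is not a solution.

Suppose that $v$ is a clue and $x$ is a solution. Now $f$ depends on the continuations of clue $v$ only through $F_v$. They solve their puzzles, so $D_v=0$ and $f(x)=-\Sigma+F_v$. Changing the first action to another clue $j$ gives $-\Sigma+\alpha D_j+F_j$. This gains at most 1, so $D_j\le(2mH_\ell+1)/\alpha=1/8$ for every $j$.

Since $u\ne0$, there is a correct guess $z$. By~\eqref{eq:bundle}, $e_{z_1}+e_{z_2}\ge7/4$. Changing the first action to $z$ gains at least $\beta/4-(b+1)mH_\ell=2$, a contradiction.
\end{proof}

\subsection{Probes Reveal Little}

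A \emph{tester} is an adaptive randomized algorithm that makes a bounded number of admissible probes. It knows the whole construction except the contents of the tables. After each probe it sees the sign and the terms selected at every level. Define the \emph{budgets}
\[
Q_\ell=K^{1-(\ell+2)\rho}\,b^\ell,\qquad q_\ell=K^{2-(\ell+2)\rho}\,b^{3\ell}.
\]
For $\ell\le T-2$, both are at least $K^{1-\eta}\ge K^{3/4}$. Since $b^2\le K$, they satisfy
\begin{equation}\label{eq:budget}
\frac{Q_{\ell+1}}b=K^{-\rho}Q_\ell,\qquad
\frac{q_{\ell+1}}{b^3}=K^{-\rho}q_\ell,\qquad
b^{2\ell+1}Q_{\ell+1}\le K^{-\rho}q_\ell.
\end{equation}

A tester for a level-$\ell$ block may spend at most $Q_\ell$ on its guide and at most $q_\ell$ on its score. A tester for a bundle has these budgets separately for each of the bundle's $mr$ blocks. The tester's \emph{advantage} is the total variation distance between the laws of its transcript under the two values of the bit or type.

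\begin{lemma}\label{lem:hide}
At every level $\ell\le T-2$, every tester for a block has advantage $O(K^{-\rho})$, and every tester for a bundle has advantage $O(1/K)$.
\end{lemma}

\begin{proof}
\emph{Step 1: blocks at level 0.} The relative entropy of a fair sign with respect to a sign of mean $\mu$ is $-\frac12\ln(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. Let $P_0$ be the law of the transcript under bit 0. Let $P_*$ be its law under bit 1 with a given pair $(a_*,a'_*)$. Apply the chain rule and average over the pair. Since $P_0$ does not depend on the pair, the average of $\mathrm{KL}(P_0\|P_*)$ is at most
\[
\frac{16Q_0}{\lfloor K/r\rfloor}+\frac{q_0}{K\lfloor K/r\rfloor}=O(K^{-2\rho}).
\]
Pinsker's inequality and convexity give advantage $O(K^{-\rho})$.

\medskip
\emph{Step 2: from blocks to bundles.} Suppose that every tester for a level-$\ell$ block has advantage at most $\zeta$. Let \emph{component} $i$ of a bundle consist of its $m$ blocks with index $i$. Their bits are $u_i\oplus w_i$, so the law of the component depends only on $u_i$. Changing these bits one at a time shows that a tester for the component has advantage at most $m\zeta$ in distinguishing the two values of $u_i$.

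Fix a tester for the bundle, which we may take to be deterministic, and let $u$ be uniform on $\{0,1\}^r$. The components are then independent. Each probe touches one component, so they remain independent given any transcript. Let $B_i$ be the posterior mean of $(-1)^{u_i}$. The advantage in distinguishing the two parities of $u$ equals $\E\prod_i|B_i|$ at the end of the run.

Given the probes made so far on component $i$ and their outcomes, let $\Phi_i$ be the supremum of the expected final $|B_i|$ over all ways of continuing on that component within its remaining budgets. Then $\Phi_i\ge|B_i|$, and initially $\Phi_i\le m\zeta$. A probe of component $i$ does not increase $\Phi_i$ in conditional expectation, and it leaves the other factors unchanged. Thus $\prod_i\Phi_i$ is a supermartingale, and the advantage is at most $(m\zeta)^r$. For $\zeta=O(K^{-\rho})$ this is $O(1/K)$.

\medskip
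\emph{Step 3: from bundles at level $\ell$ to blocks at level $\ell+1$.} Fix a tester for the block. Let $P_0$ be the law of its transcript under bit 0, and let $P_z$ be the law when the guess $z$ is correct. The two experiments differ in the types of $b+2$ bundles. Let $\mathcal E_z$ be the event that the nested probes exceed the level-$\ell$ budget of some guide or score in those bundles.

Consider the run stopped just before such a budget would be exceeded. Change the types of the $b+2$ bundles one at a time. For each change, the stopped run is a valid tester for that bundle, with everything else simulated. Hence the two laws of the stopped run are within $(b+2)\,O(1/K)$ of each other. Outside $\mathcal E_z$ the stopped run is the full run, so
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0,P_z)\le P_0(\mathcal E_z)+O(K^{-1/2}).
\end{equation}

We now bound the probability of $\mathcal E_z$ when the run has law $P_0$ and $z$ is uniform and independent of it. Let $X_v$ and $X'_v$ be the costs that the tester spends on the guide and on the score with first label $v$. Then $\sum_vX_v\le Q_{\ell+1}$ and $\sum_vX'_v\le q_{\ell+1}$. We use~\eqref{eq:pass}, the table of groups, and~\eqref{eq:budget}.

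\emph{The two clues.} Each $j\in\{z_1,z_2\}$ is uniform among $b$ clues. A guide in its bundle is probed only under label $j$, so it receives expected cost
\[
O(\E X_j)=O(Q_{\ell+1}/b)=O(K^{-\rho}Q_\ell).
\]
A score in its bundle is probed through the deficits, and through the readings of guesses that point to $j$. Any fixed guess points to $j$ with probability at most $1/b$. The score therefore receives expected cost
\[
O(b\alpha^2+\beta^2/b)\,Q_{\ell+1}=O(b^{2\ell+1}Q_{\ell+1})=O(K^{-\rho}q_\ell).
\]
The two bundles have $O(1)$ guides and scores. By Markov's inequality, the probability that any of them exceeds its budget is $O(K^{-\rho})$.

\emph{The payloads.} These have $O(b)$ guides and scores, too many for the same union bound. We use the fact that the tester cannot choose which payload a probe reaches. Define the \emph{load} of a form as the sum, over the tester's probes, of the conditional expected cost~\eqref{eq:pass} passed to it. Every payload guide of $z$ has load $O(bX_z)$, and every payload score has load $O(X'_z/b)$. Since $z$ is uniform among $b^2$ guesses,
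\[
\E[bX_z]\le K^{-\rho}Q_\ell,\qquad\E[X'_z/b]\le K^{-\rho}q_\ell.
\]
Two applications of Markov's inequality show that, with probability $1-O(K^{-\rho})$, all these loads are at most half their budgets.

Fix one of these forms, with budget $W$. Its actual cost minus its load is a martingale. Each nested probe costs at most 1, so the conditional variance of an increment is at most the increment of the load. That increment is known once the tester has chosen its probe, so we may stop the martingale before the load exceeds $W/2$. The stopped martingale has variance at most $W/2$. By Chebyshev's inequality, the probability that the cost exceeds $W$ while the load stays at most $W/2$ is at most $2/W\le2K^{-3/4}$. Summing over the $O(b)$ forms gives $O(K^{-1/4})$.

The average of $P_0(\mathcal E_z)$ over $z$ is thus $O(K^{-\rho})$. The law under bit 1 is the average of the $P_z$, so averaging~\eqref{eq:tv} completes the induction.
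\end{proof}

\subsection{From Puzzles to MPOMDPs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By the bound on nested strengths, there is a constant $\eps_0>0$ such that probes of strength $2r\eps$ on level-$(T-2)$ guides are admissible whenever $\eps b^{T-2}\le\eps_0$. Assume $\eps\le\eps_0$ and $K\ge3r$. Take $b=1$ if $T=2$, and otherwise take
\[
b=\Big\lfloor\min\big\{\sqrt{K/(3r)},\;(\eps_0/\eps)^{1/(T-2)}\big\}\Big\rfloor.
\]
Then
\begin{equation}\label{eq:final}
Q_{T-2}=K^{1-\eta}b^{T-2}=\Omega\big(K^{-\eta}\min\{K/\eps,K^{T/2}\}\big).
\end{equation}

Each realization of a level-$(T-2)$ puzzle defines an MPOMDP in which an episode carries out one probe. The hidden state records the time, the current form and the current strength. It starts at the guide $f^i$ of a uniformly random block, with strength $2r\eps$. At a composite form, the transition selects a term according to the action played, and emits that term's observation. At a table, the state records the first action and emits $o_0$. After a constant term is selected, or no term is, the process emits $o_0$ and ignores the actions.

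The last step draws the sign $\xi$ and pays a global reward that makes the return $(1+\xi)/2$. The reward can be made a deterministic function of state and action by adding a finitely valued random threshold to the state. In this MPOMDP,
\[
V(x)=\tfrac12+\eps f(x).
\]
Its $\eps$-locally optimal policies are therefore exactly the solutions of the puzzle.

Suppose that an $(\eps,1/3)$-PALO learner runs at most $Q_{T-2}/(2r\eps)^2$ episodes. We build a tester for a block with index 1 and unknown bit $u_1$. The tester draws the other blocks itself with bit 0, which gives a puzzle with key $(u_1,0,\dots,0)$. It then runs the learner on the corresponding MPOMDP.

No reward arrives before the last step. Once the learner's random choices are fixed, its behavior in each episode is thus a policy. The tester can simulate the episode with at most one probe of $f^1$, at cost $(2r\eps)^2$, so it stays within the budget $Q_{T-2}$.

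Let $x$ be the learner's output. By Lemma~\ref{lem:score}, $c(x)=u_1$ with probability at least $2/3$. The tester knows the other blocks, so it needs only to estimate $c^1(x)$. It makes $\lceil100/s^2\rceil$ probes of $c^1$ at $x$ with an admissible strength $s>0$. They cost at most $101\le q_{T-2}$ when $K$ is large. The mean sign divided by $s$ is unbiased and has variance at most $1/100$, so its error is less than $1/2$ with probability at least $0.96$.

The tester thus identifies $u_1$ with probability greater than $5/8$ under each value of the bit. Its advantage exceeds $1/4$, which contradicts Lemma~\ref{lem:hide} for large $K$. Every $(\eps,1/3)$-PALO learner therefore needs more than $Q_{T-2}/(2r\eps)^2$ episodes, and~\eqref{eq:final} gives the result.
\end{proof}

\section{Concluding Remarks}

At a fixed horizon, with enough observations and small $\eps$, PALO learning costs $K^{T/2+O(1)}/\eps^2$ episodes up to logarithms. The number of observation histories, which governs the neighborhood sizes in~\cite{cdh}, can be removed from the sample bound. What remains is roughly the square root of the number of joint action sequences. Factoring the policy across agents cannot remove it as long as neighbors may change the joint action.

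Our bounds leave a factor $K^{1/2+\eta}$ undetermined at high accuracy, apart from logarithms. The constants in the lower bound grow quickly with $T$ and $1/\eta$, and its models have many hidden states. It is a worst-case statement and does not predict performance on small benchmarks. The upper bounds measure gains in unconditional value. Requiring a small gain conditional on each history is a stronger criterion, to which only the lower bound carries over. The exact exponent, both here and when $M$ is much smaller than $\sqrt K$, is left for further work.

\end{document}
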